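# High-dimensional Filtering with Dimension-free Variance using Lagged Nested Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sequential Monte Carlo satisfies a central limit theorem whose variance is in general exponential in the state dimension $n$. We study a nested sampler that regenerates the last $L$ states. Its asymptotic variance can be brought within a factor $1+\varepsilon$ of that of the ideal lag-$L$ filter, simultaneously for all times and test functions, without temporal mixing. For Markov random fields that have bounded potentials and forget their past, a lag of order $\log(n/\varepsilon)$ brings the variance within a factor $1+\varepsilon$ of that of independent sampling from the exact filter. The cost per particle and time step is polynomial in $n$ on a chain. On lattices that mix in all directions it is $n^2$ up to logarithms, and the cost of the resulting unbiased likelihood estimate is optimal up to logarithms.

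*Keywords:* particle filtering, spatio-temporal models, block sampling, central limit theorem, curse of dimensionality

## 1 Introduction

Filtering problems in climate science, epidemiology and imaging have states with a large number $n$ of locally interacting components. Sequential Monte Carlo (SMC) is consistent for such problems, but its variance typically grows exponentially with $n$.

Naesseth, Lindsten and Schön (2016), called NLS below, address this with nested SMC (NSMC). Each of $N$ outer particles runs an inner sampler with $M$ particles across the components of the state, in order to imitate the fully adapted filter. Their main theorem is a central limit theorem with a variance $\Sigma_t^M(\varphi)$. Under further conditions this variance tends to the fully adapted variance $\Sigma^{\rm FA}_t(\varphi)$ as $M\to\infty$. A calculation for independent components suggests $M\propto n$, at a cost of order $n^2$ per particle and time step.

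Two limitations remain. There is no quantitative comparison with $\Sigma_t^{\rm FA}$ when the components interact, and $\Sigma_t^{\rm FA}$ is itself exponential in $n$. We remove both for a modified nested sampler with a lag $L$.

- Theorem 1 is a central limit theorem with a two-sided multiplicative comparison to the ideal lag-$L$ filter. On a chain, $L=1$ and $M=O(n/\varepsilon)$ give a variance of at most $(1+\varepsilon)\Sigma_t^{\rm FA}(\varphi)$ for all $t$ and $\varphi$.
- Theorem 2 shows that, under forgetting, a logarithmic lag gives a variance of at most $(1+\varepsilon)\operatorname{Var}_{\pi_t}(\varphi)$. Here $\varphi$ is any square-integrable function of the *entire* current state. A dimension-free error bound also holds for every finite $N$.
- Theorem 3 bounds the cost. On mixing lattices it exceeds the $n^2$ budget of NLS only by logarithmic factors.

The algorithm has to be modified: Proposition 3 shows that the original one can need exponentially large $M$ just to come within a constant factor of $\Sigma_t^{\rm FA}$. We do not require weak interactions (Section 4). Our constructions do require bounded potentials, so the Gaussian example of NLS is not covered.

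### Related work

Regenerating a block of recent states is due to Doucet et al. (2006); see also Lin et al. (2013). The closest algorithm to ours is the hierarchical particle filter of Johansen and Doucet (2016), also discussed by Johansen (2015). It approximates block sampling by local and conditional particle filters, and the weight ratio used below comes from that line of work. Our pilot weights are the auxiliary weights of Pitt and Shephard (1999). Lew et al. (2022) give a general framework for nesting samplers together with their conditional versions. Our contributions are the variance comparison, the dimension-free bounds, and a recursive construction of nearly optimal cost.

Rebeschini and van Handel (2015) obtain dimension-free bounds for the block particle filter. These concern local marginals under weak interactions, and the filter has a bias that does not vanish with $N$. The twisted version of Ning (2026) has the same limit. The lagged filter of Ruzayqat et al. (2022) is also biased. The space-time filter (Beskos et al., 2017) and divide-and-conquer filtering (Crucinio and Johansen, 2024) target the exact filter, but we know of no dimension-free variance bound for them under general space-time interaction.

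For *finite* state spaces with strong spatial mixing, exact samples can be drawn in linear time (Feng et al., 2022; Anand and Jerrum, 2022). In that case those methods are cheaper than ours for state estimation. We allow general state spaces and also estimate the likelihood without bias. On a chain we need forgetting in time only.

## 2 Sequential probabilistic models

Let $\gamma_0=1$ and
$$\gamma_t(dx_{1:t})=\gamma_{t-1}(dx_{1:t-1})\,\Gamma_{t-1,t}(x_{1:t-1},dx_t),\qquad t\le T,$$
for nonnegative kernels on standard Borel spaces. The *window* $(m,t]$ carries the measure
$$\Gamma_{m,t}(x_{1:m},dx_{m+1:t})=\prod_{s=m+1}^t\Gamma_{s-1,s}(x_{1:s-1},dx_s).$$
Its mass $V_{m,t}(x_{1:m})$ is assumed positive and finite, and $V_{m,m}=1$. The targets are $\pi_t=\gamma_t/Z_t$, where $Z_t=V_{0,t}$. The observations are fixed and left out of the notation.

### 2.1 Markov random fields

A *layered Markov random field* (MRF) has $T$ layers of $n$ sites, and $x_t$ is the configuration of layer $t$. Each site $v$ has a probability measure $\mu_v$. There are positive potentials $\psi_F(x_F)$, where each set of sites $F$ lies within two consecutive layers. We set
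$$\gamma_t(dx_{1:t})=\prod_{F\subset\text{layers }1,\dots,t}\psi_F(x_F)\prod_{v\in\text{layers }1,\dots,t}\mu_v(dx_v).$$
Write
$$b_F=\log\frac{\sup\psi_F}{\inf\psi_F},\qquad \kappa=\max_v\sum_{F\ni v}b_F .$$
We assume that $\kappa$ is finite. It need not be small.

In a *lattice model* the sites are $\{1,\dots,T\}\times S$, where $S\subset\mathbb Z^D$ is a box with $n$ points, and each $F$ has diameter at most one in the maximum norm. Any finite spatial range reduces to this case by grouping sites. A *chain* has $D=1$, and a *ring* has $S=\mathbb Z/n\mathbb Z$ instead. *Cost* is the number of draws from the $\mu_v$ plus the number of evaluations of potentials.

This class contains the sequential MRFs of NLS on lattices, and state space models whose transition densities are products of local factors, provided the factors are bounded above and below. Single-site likelihoods may be treated as potentials or absorbed into $\mu_v$.

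### 2.2 Forgetting

For $\ell\ge2$, let
$$\iota_\ell=\sup\big\|\pi_{s+\ell}(x_{s+\ell-1}\in\cdot\mid x_s=x,\,x_{s+\ell}=z)-\pi_{s+\ell}(x_{s+\ell-1}\in\cdot\mid x_s=x',\,x_{s+\ell}=z)\big\|_{\rm TV}.$$
The supremum is over $1\le s\le T-\ell$ and all $x,x',z$, and is zero if there is no such $s$. Total variation is the supremum over events.

**Assumption 1 (Forgetting in time).** There are $C,\lambda>0$ such that $\iota_\ell\le Cne^{-\lambda\ell}$ for all $\ell\ge2$.

In a lattice model, choose a space-time box $\Lambda$ and fix the values on some set $A$ of sites outside it. Keep the potentials with $F\subset\Lambda\cup A$ and $F\cap\Lambda\neq\emptyset$. We call the resulting measure on $x_\Lambda$ a *box model*. Sliced along any axis, it is a layered MRF whose $\kappa$ is no larger, and its windows are again box models.

**Assumption 2 (Forgetting in all directions).** Every box model, sliced along any axis, satisfies Assumption 1 with the same $C,\lambda$ and with its own layer size in place of $n$.

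## 3 Lagged Nested Sequential Monte Carlo Methods

### 3.1 Fully Adapted Block Sampling

Fix $L\ge1$ and put $m_t=\max(t-L,0)$. At time $t$, with $m=m_t$, the ideal algorithm resamples the particles with weights $V_{m,t}/V_{m,t-1}$. It then draws $x_{m+1:t}$ from $\pi_t(\cdot\mid x_{1:m})$. With $\bar\varphi=\varphi-\pi_t(\varphi)$, its asymptotic variance is
$$\Sigma_t^{(L)}(\varphi)=\pi_t(\bar\varphi^2)+\sum_{k=1}^{t-L}\int\frac{d\pi_t}{d\pi_{k+L-1}}(x_{1:k})\;\pi_t(\bar\varphi\mid x_{1:k})^2\,\pi_t(dx_{1:k}),\tag{1}$$
where the derivative is taken between the marginals of $x_{1:k}$. This is the case $\alpha=0$ of Theorem 1 below. For $L=1$ it equals $\Sigma_t^{\rm FA}(\varphi)$.

### 3.2 Lagged Nested Sequential Monte Carlo

We replace the exact operations by properly weighted ones that also have a conditional version.

**Definition 1.** A *sampler* for a measure $\Gamma$ of mass $V$ consists of two routines. The *forward* routine returns $(\xi,\tau)\sim P$ with $\tau>0$. The *conditional* routine takes $\xi$ and returns a positive weight $\tau^*(\xi)\sim P^*(\xi,\cdot)$. They must satisfy
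$$\tau\,P(d\xi,d\tau)=\Gamma(d\xi)\,P^*(\xi,d\tau).\tag{2}$$
The sampler is *$\alpha$-accurate* if
$$\mathbb E[V/\tau]\le e^\alpha\qquad\text{and}\qquad e^{-\alpha}\le\mathbb E[\tau^*(\xi)/V]\le e^\alpha\quad\text{for all }\xi .$$

A window sampler is $\alpha$-accurate if this holds for every $x_{1:m}$. For an empty window we set $\tau=\tau^*=1$.

**Algorithm 1.** Start with empty paths and $w_0^i=1$. For $t=1,\dots,T$, put $m=m_t$ and do the following for $i=1,\dots,N$, with fresh randomness in every call.

1. Obtain $\tau^{*i}$ from the conditional routine for $\Gamma_{m,t-1}(x^i_{1:m},\cdot)$ at $x^i_{m+1:t-1}$.
2. Run the forward routine for $\Gamma_{m,t}(x_{1:m}^i,\cdot)$ and keep only its weight, the *pilot* $\tilde\tau^i$.
3. Set $\nu_t^i=w_{t-1}^i\tilde\tau^i/\tau^{*i}$, and draw $a^i$ with $\mathbb P(a^i=j)\propto\nu_t^j$.
4. Obtain $(\xi^i,\tau^i)$ from the forward routine for $\Gamma_{m,t}(x_{1:m}^{a^i},\cdot)$.
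5. Let the new path be $(x_{1:m}^{a^i},\xi^i)$, with weight $w_t^i=\tau^i/\tilde\tau^{a^i}$.

The estimates are
$$\pi_t^N(\varphi)=\frac{\sum_iw_t^i\varphi(x^i_{1:t})}{\sum_iw_t^i},\qquad \hat Z_t=\Big(\frac1N\sum_iw_t^i\Big)\prod_{s=1}^t\frac1N\sum_i\nu_s^i .$$

Even for $L=1$ this differs from the fully adapted NSMC of NLS, in which all offspring of a particle share one inner run. Here each offspring has its own.

### 3.3 Constructing the Inner Samplers

On a chain or ring, split a window into the columns $c_d=(x_{s,d})_{m<s\le t}$, $d=1,\dots,n$. Let $r_d$ be the product of the $\mu_v$ in column $d$. Assign each potential of the window to the last column on which it depends, and let $G_d(c_{1:d})$ be the product of those assigned to $d$.

The *column sampler* runs SMC over $d$ with $M$ particles, proposals $r_d$, weights $G_d$ and multinomial resampling. It returns $\tau=\prod_dM^{-1}\sum_jG_d^j$ and one final path, chosen with probability proportional to $G_n^j$. Its conditional routine forces one particle to follow the given path and returns the same product (Andrieu et al., 2010).

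**Proposition 1 (Column sampler).** For windows of at most $L$ layers and $M\ge2$, the column sampler is $ne^{2\kappa L}/(M-1)$-accurate and costs $O(MnL)$.

Deeper nesting avoids the factor $e^{2\kappa L}$. Algorithm 1 with $N=1$, run along any axis of a box, is itself a sampler, and it calls samplers for thin slabs only. We use it along each axis in turn, and then recurse on the small boxes that remain.

**Proposition 2 (Recursive sampler).** Under Assumption 2, for $0<\alpha\le1$, every box model on $\Lambda$ has an $\alpha$-accurate sampler whose routines cost
$$O\big(\alpha^{-1}|\Lambda|^2\log^{2D+3}(2|\Lambda|)\big).$$
The constant depends only on $D,\kappa,C,\lambda$.

*Proofs.* See Sections A.3 and A.4.

### 3.4 Theoretical Justification

The first theorem holds for any sequence of targets.

**Theorem 1 (Central limit theorem).** Suppose the window samplers are $\alpha$-accurate. Then $\mathbb E\hat Z_t=Z_t$. For every $\varphi\in L^2(\pi_t)$ with $\Sigma_t^{(L)}(\varphi)<\infty$,
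$$\sqrt N\big(\pi_t^N(\varphi)-\pi_t(\varphi)\big)\xrightarrow{d}\mathcal N\big(0,\Sigma_t(\varphi)\big),$$
where $\Sigma_t(\varphi)$ is given by (10) and satisfies
$$e^{-\alpha}\,\Sigma_t^{(L)}(\varphi)\le\Sigma_t(\varphi)\le e^{3\alpha}\,\Sigma_t^{(L)}(\varphi).$$

*Proof.* See Section A.1.

**Remark 1.** The factors do not accumulate over time. On a chain or ring, $L=1$ and $M\ge1+3ne^{2\kappa}/\log(1+\varepsilon)$ give $\Sigma_t\le(1+\varepsilon)\Sigma_t^{\rm FA}$. No forgetting is needed.

**Theorem 2 (Dimension-free variance).** Consider a layered MRF, and let $0<\varepsilon\le1$ and $L\ge3$. Suppose the window samplers are $\varepsilon/10$-accurate and
$$Lne^{2\kappa}\iota_{L-1}\le\varepsilon/10.\tag{3}$$
Then the following hold for every $t\le T$.

(a) For every $\varphi=\varphi(x_t)\in L^2(\pi_t)$, the central limit theorem holds with
$$(1-\varepsilon)\operatorname{Var}_{\pi_t}(\varphi)\le\Sigma_t(\varphi)\le(1+\varepsilon)\operatorname{Var}_{\pi_t}(\varphi).$$

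(b) For every $N\ge1$ and bounded $\varphi=\varphi(x_t)$, with $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$,
$$\mathbb E\big(\pi_t^N(\varphi)-\pi_t(\varphi)\big)^2\le10\,(\operatorname{osc}\varphi)^2/N .$$

(c) For every $N\ge1$, $\ \mathbb E(\hat Z_t/Z_t-1)^2\le(1+\varepsilon/N)^t-1$.

*Proof.* See Section A.2.

### 3.5 Choosing $L$, $N$ and $M$

**Theorem 3 (Cost).** The conclusions of Theorem 2 hold with $L=O(\log(2n/\varepsilon))$, at the following cost per outer particle and time step:

(a) polynomial in $n/\varepsilon$, on a chain or ring under Assumption 1;

(b) $O\big(\varepsilon^{-1}n^2\log^{2D+5}(2n/\varepsilon)\big)$, on a lattice under Assumption 2.

The constants and the degree of the polynomial depend only on $D,\kappa,C,\lambda$.

*Proof.* Assumption 2 implies Assumption 1. The left side of (3) is then at most $CLn^2e^{2\kappa-\lambda(L-1)}$, so $L=\lceil c\log(2n/\varepsilon)\rceil$ suffices for large $c$. For (a), use Proposition 1 with $M=1+\lceil10ne^{2\kappa L}/\varepsilon\rceil$. For (b), use Proposition 2 with $|\Lambda|\le nL$. ∎

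In case (b), take $\varepsilon=1$ and $N=\lceil2T/\eta\rceil$ with $\eta\le1$. Then $\hat Z_T$ has relative variance at most $\eta$, at total cost
$$O\big(\eta^{-1}(nT)^2\log^{2D+5}(2n)\big).\tag{4}$$

The next result shows that the original algorithm does not satisfy Remark 1, that a logarithmic lag is necessary, and that (4) is optimal up to the logarithm.

**Proposition 3 (Lower bounds).** Fix $0<q<1$. For all $n$ and $T\ge2$ there is a chain model, satisfying Assumption 2 with $\kappa,C,\lambda$ depending only on $q$, and there are $\{\pm1\}$-valued functions $\varphi_1,\varphi_2$ of $x_T$, for which (a) and (b) hold.

(a) $\Sigma_T^{\rm FA}(\varphi_1)=1$. The algorithm of NLS with prior transitions as inner proposals, with or without backward simulation, has
$$\Sigma_T^M(\varphi_1)\ge(1+q^2/4)^n/M .$$

(b) For $L<T$, $\ \Sigma_T^{(L)}(\varphi_2)\ge\frac9{16}\,q^{2L}(1+q^{2L}/4)^{n-1}$.

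(c) Consider any algorithm that accesses the $\mu_v$ only through at most $Q$ draws. Suppose it estimates $Z_T$ with relative mean squared error at most $\eta\le10^{-3}$ for all models with independent sites and $\kappa\le\log2$. Then $Q\ge(nT)^2/(1152\,\eta)$.

*Proof.* See Section A.5.

## 4 Examples

We verify forgetting for three families. Parts (a) and (b) hold for all choices of the $\mu_v$, and hence for every sequence of single-site observations.

**Proposition 4.**

(a) *General state spaces.* A lattice model satisfies Assumption 2 if
$$\max_v\sum_{F\ni v}(|F|-1)(1-e^{-b_F})\le c<1.$$
So does a nearest-neighbour chain with $b_F\le b_1$ on spatial edges and $b_F\le b_2$ on temporal edges, provided $e^{-b_1}+e^{-b_2}>1$.

(b) *Binary fields below criticality.* Let $x_v\in\{\pm1\}$, with nearest-neighbour potentials $e^{Jx_ux_v}$ and $\mu_v(x)\propto e^{h_vx}$. Assumption 2 holds, uniformly in $(h_v)$, whenever $0\le J<\beta_c$, the critical coupling of the Ising model on $\mathbb Z^{D+1}$.

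(c) *Binary fields at any coupling.* Take the same model on a ring, with any $J>0$ and with $h_v$ i.i.d. nondegenerate Gaussian. There are $C,\lambda>0$, independent of $n$ and $T$, such that $\mathbb E\iota_\ell\le CnTe^{-\lambda\ell}$ for $2\le\ell<n$.

*Proof.* See Section A.6.

The second condition in (a) allows either coupling to be arbitrarily strong. The fields in (c) arise when the data are a constant signal plus Gaussian noise. By Markov's inequality, (3) then holds with probability at least $1-\eta$ over the data for some $L=O(\log(2nT/(\varepsilon\eta)))$, provided this $L$ is at most $n$. The column sampler therefore achieves the bounds of Theorem 2 at a cost polynomial in $nT/(\varepsilon\eta)$, for every fixed $J$.

## A Supplementary Material

### A.1 Proof of Theorem 1

Identity (2) gives, for $f\ge0$,
$$\mathbb E[\tau f(\xi)]=\Gamma(f),\qquad \int\Gamma(d\xi)\,\mathbb E[1/\tau^*(\xi)]=1,\tag{5}$$
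$$\mathbb E[\tau^2f(\xi)]=\int\Gamma(d\xi)f(\xi)\,\mathbb E\tau^*(\xi),\qquad\int\Gamma(d\xi)\,\mathbb E[\tau^*(\xi)^{-2}]=\mathbb E[1/\tau].\tag{6}$$
Also $1\le\mathbb E[V/\tau]\le e^\alpha$, by Jensen's inequality and accuracy.

**Lemma 1.** Let $m\le k\le s$ and fix $x_{1:m}$. Draw $(x_{m+1:s},\tau)$ by the forward routine for $(m,s]$. Then draw $\tau^*$ by the conditional routine for $(k,s]$ at $x_{k+1:s}$. For a function $u$ of $x_{1:k}$,
$$\mathbb E\Big[\frac\tau{\tau^*}u\Big]=\Gamma_{m,k}u,\qquad \mathbb E\Big[\Big(\frac\tau{\tau^*}u\Big)^2\Big]=c\,V_{m,s}\,\Gamma_{m,k}\Big(\frac{u^2}{V_{k,s}}\Big)$$
for some $c\in[e^{-\alpha},e^{2\alpha}]$. In the first identity $u$ is nonnegative or integrable.

*Proof.* Write $\Gamma_{m,s}=\Gamma_{m,k}\otimes\Gamma_{k,s}$. For the first claim, apply the first part of (5) to $(m,s]$ and the second part to $(k,s]$. For the second claim, use (6) in the same way. Its first part contributes $V_{m,s}$ times a factor in $[e^{-\alpha},e^\alpha]$. Its second part contributes $1/V_{k,s}$ times a factor in $[1,e^\alpha]$. ∎

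#### Notation and definitions

Fix $t$. Put $k_s=m_{s+1}$ for $0\le s<t$, and $k_t=t$. Let $\zeta_s=(x_{1:s},w_s,\tau_s^*,\tilde\tau_s)$ be a particle after iteration $s$, together with the weights it draws in steps 1 and 2 of iteration $s+1$. For $s=t$ set these two weights to one. In all cases $\tau_s^*$ is the conditional weight for the window $(k_s,s]$.

Let $\mathcal F_s$ be generated by all particles $\zeta_r^i$ with $r\le s$. Given $\mathcal F_{s-1}$, the $\zeta_s^i$ are i.i.d. Define
$$U_s=\prod_{r=1}^s\frac1N\sum_i\nu_r^i,\qquad \mathcal G_s^N(f)=\frac{U_s}N\sum_if(\zeta_s^i),\qquad Q_sf(\zeta_{s-1})=\nu_s\,\mathbb E[f(\zeta_s)\mid\text{ancestor }\zeta_{s-1}].$$
The variable $U_s$ is $\mathcal F_{s-1}$-measurable, and
$$\mathbb E[\mathcal G_s^N(f)\mid\mathcal F_{s-1}]=\mathcal G_{s-1}^N(Q_sf).\tag{7}$$
Hence $\mathcal G_s:=\mathbb E\,\mathcal G_s^N=\mathcal G_0Q_1\cdots Q_s$ does not depend on $N$.

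#### Moments

For $f\in L^1(\pi_t)$ put
$$H_s^f=\frac{w_s}{\tau_s^*}\,(\Gamma_{k_s,t}f)(x_{1:k_s}).$$
Then $H_t^f=w_tf$ and $H_0^f=\gamma_t(f)$. The pilot in $\nu_s$ cancels the pilot in $w_s$, so Lemma 1 gives $Q_sH_s^f=H_{s-1}^f$. Therefore $\mathcal G_t(w_tf)=\gamma_t(f)$, and in particular $\mathbb E\hat Z_t=Z_t$.

Apply this identity at time $s-1$, and write $m=k_{s-1}$. The weights $\tau^*_{s-1}$ and $\tilde\tau_{s-1}$ are independent given the path. So (5) gives, for $g\ge0$,
$$\mathcal G_{s-1}\Big(\frac{w_{s-1}}{\tau^*_{s-1}}\,g(x_{1:m},\tilde\tau_{s-1})\Big)=\int\gamma_m(dx_{1:m})\,\mathbb E[g(x_{1:m},\tilde\tau_{s-1})\mid x_{1:m}].\tag{8}$$
Taking $g=\tilde\tau_{s-1}$ yields $\mathcal G_s(1)=Z_s$.

Now write $H_s=H_s^{\bar\varphi}$, $k=k_s$ and $u=\Gamma_{k,t}\bar\varphi=V_{k,t}\,\pi_t(\bar\varphi\mid x_{1:k})$. By Lemma 1,
$$Q_s(H_s^2)=\frac{w_{s-1}}{\tau^*_{s-1}}\;c(x_{1:m})\,\frac{V_{m,s}}{\tilde\tau_{s-1}}\,\Gamma_{m,k}\Big(\frac{u^2}{V_{k,s}}\Big).$$
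By (8), $\mathcal G_s(H_s^2)=c_s\gamma_k(u^2/V_{k,s})$ for some $c_s\in[e^{-\alpha},e^{3\alpha}]$. On $x_{1:k}$ we have $d\pi_t/d\pi_s=Z_sV_{k,t}/(Z_tV_{k,s})$. It follows that
$$\frac{Z_s}{Z_t^2}\,\mathcal G_s(H_s^2)=c_s\int\frac{d\pi_t}{d\pi_s}(x_{1:k})\,\pi_t(\bar\varphi\mid x_{1:k})^2\,\pi_t(dx_{1:k}).\tag{9}$$
The integral vanishes if $k_s=0$ and equals $\pi_t(\bar\varphi^2)$ if $s=t$. For $L\le s<t$ it is the term $k=s+1-L$ of (1). Thus
$$\Sigma_t(\varphi):=Z_t^{-2}\sum_{s=1}^tZ_s\,\mathcal G_s(H_s^2)\tag{10}$$
is finite and satisfies the stated bounds.

#### Convergence

We use the standard martingale decomposition (Del Moral, 2004).

First, $\mathcal G_s^N(f)\to\mathcal G_s(f)$ in probability for every $f\in L^1(\mathcal G_s)$. For $s=0$ this is the law of large numbers. For bounded $f$, the induction step follows from (7), because the conditional variance is at most $U_s^2\|f\|_\infty^2/N$ and $\mathbb EU_s=Z_s$. General $f$ follow by truncation, since $\mathbb E\,\mathcal G_s^N(|f|)=\mathcal G_s(|f|)$. In particular $U_s\to Z_s$, $\hat Z_t\to Z_t$ and $\mathcal G_s^N(H_s)\to0$.

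Since $H_0=0$,
$$\sqrt N\,\mathcal G_t^N(H_t)=\sum_{s=1}^t\sum_{i=1}^N\frac{U_s}{\sqrt N}\Big(H_s(\zeta_s^i)-\mathbb E[H_s(\zeta_s^i)\mid\mathcal F_{s-1}]\Big).$$
Multiply the terms at level $s$ by $\mathbf 1\{U_s\le2Z_s\}$. This changes the sum with probability tending to zero, and makes the terms square-integrable martingale differences. Apart from this indicator, the conditional variances at level $s$ sum to
$$U_s\,\mathcal G_{s-1}^N(Q_s(H_s^2))-\mathcal G_{s-1}^N(H_{s-1})^2\longrightarrow Z_s\,\mathcal G_s(H_s^2).$$

For each fixed $b>0$, the conditional Lindeberg sum at level $s$ is, with probability tending to one, at most
$$4U_s\,\mathcal G^N_{s-1}\big(Q_s(H_s^2\mathbf 1\{|H_s|>b\})\big).$$
This converges to $4Z_s\mathcal G_s(H_s^2\mathbf 1\{|H_s|>b\})$, which vanishes as $b\to\infty$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) therefore applies. Dividing by $\hat Z_t$ completes the proof. ∎

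### A.2 Proof of Theorem 2

**Lemma 2.** In a layered MRF let $\ell\ge2$, $\delta\ge ne^{2\kappa}\iota_\ell$ and $\theta=1-e^{-2\delta}$. For $k\ge1$ and $t\ge k+\ell$:

(i) the function $g=V_{k,t}/V_{k,k+\ell}$ satisfies $\sup g\le e^\delta\inf g$;

(ii) the map $\varphi(x_t)\mapsto\pi_t(\varphi\mid x_k)$ multiplies both the oscillation and the standard deviation under $\pi_t$ by at most $\theta^{\lfloor(t-k)/\ell\rfloor}$.

*Proof.* Let $I(x,z)$ be the product of the potentials of the window $(k,k+\ell]$, with $x_k=x$ and $x_{k+\ell}=z$, integrated over the intermediate layers.

Suppose $z$ and $z'$ differ at one site. Then $I(x,z')/I(x,z)$ is the conditional expectation, given $(x,z)$, of a function of $x_{k+\ell-1}$ with values in $[e^{-\kappa},e^\kappa]$. Changing $x$ to $x'$ changes this expectation by a factor of at most $1+e^{2\kappa}\iota_\ell$. Changing the $n$ sites one at a time gives, for all $z,z'$,
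$$I(x,z')\,I(x',z)\le e^\delta\,I(x,z)\,I(x',z').$$
Integrate over $z$. The law $K(x,\cdot)$ of $x_{k+\ell}$ given $x_k=x$ under $\pi_{k+\ell}$ then satisfies $K(x,\cdot)\le e^\delta K(x',\cdot)$. Since $g=KV_{k+\ell,t}$, this proves (i).

Under $\pi_t$ the layers form a Markov chain, with $\ell$-step kernel $K(x,dz)V_{k+\ell,t}(z)/g(x)$. This kernel satisfies the same ratio bound with $e^{2\delta}$. It therefore equals $(1-\theta)\rho+\theta K'$, where $\rho$ is the marginal of $x_{k+\ell}$ and $K'$ is a Markov kernel taking the marginal of $x_k$ to $\rho$. Such a kernel multiplies oscillations, and $L^2$ norms of centred functions, by at most $\theta$. Any remaining single steps do not increase them. This proves (ii). ∎

Take $\ell=L-1$, $\alpha=\varepsilon/10$ and $\delta=\varepsilon/(10L)\le\varepsilon/30$. Then
$$\Theta:=\sum_{j>\ell}\theta^{\lfloor j/\ell\rfloor}\le\ell(e^{2\delta}-1)\le0.3\,\varepsilon .$$

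*Part (a).* The derivative in (1) equals $g/\pi_{k+\ell}(g)\le e^\delta$. By Lemma 2(ii),
$$\operatorname{Var}_{\pi_t}(\varphi)\le\Sigma_t^{(L)}(\varphi)\le(1+e^\delta\theta\Theta)\operatorname{Var}_{\pi_t}(\varphi)\le e^{0.1\varepsilon}\operatorname{Var}_{\pi_t}(\varphi).$$
Now apply Theorem 1, using $e^{0.4\varepsilon}\le1+\varepsilon$ and $e^{-0.1\varepsilon}\ge1-\varepsilon$.

*A bound on the weights.* Use the notation of Section A.1, with $m=k_{s-1}$ and $k=k_s$. Let $W=H_s^f(\zeta_s^1)$ for $f\equiv1$, and
$$\varrho_s=\frac{\mathbb E[W^2\mid\mathcal F_{s-1}]}{\mathbb E[W\mid\mathcal F_{s-1}]^2}.$$
Let $\mathcal F_{s-1}^-$ be generated by the same variables as $\mathcal F_{s-1}$ except the pilots $\tilde\tau^j=\tilde\tau_{s-1}^j$. We claim that
$$\mathbb E[\varrho_s\mid\mathcal F_{s-1}^-]\le e^{3\alpha+\delta}\le e^{\varepsilon/3}.\tag{11}$$

The function $V_{k,t}/V_{k,s}$ takes values in an interval $[g_0,e^\delta g_0]$. Indeed, it is constant if $k\in\{0,t\}$, and otherwise $s=k+\ell$ and Lemma 2(i) applies. Hence
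$$\Gamma_{m,k}(V_{k,t}^2/V_{k,s})\le e^\delta g_0V_{m,t},\qquad g_0V_{m,s}\le V_{m,t}.$$
Put $\omega_j=w^j_{s-1}/\tau^{*j}_{s-1}$, and let $V^j$ denote evaluation at $x^j_{1:m}$. Lemma 1 gives
$$\varrho_s\le e^{2\alpha+\delta}g_0\,\frac{\big(\sum_i\omega_i\tilde\tau^i\big)\big(\sum_j\omega_jV_{m,t}^jV^j_{m,s}/\tilde\tau^j\big)}{\big(\sum_j\omega_jV^j_{m,t}\big)^2}.$$
Given $\mathcal F^-_{s-1}$, the expectation of $\tilde\tau^iV^j_{m,s}/\tilde\tau^j$ is at most $e^\alpha V^i_{m,s}$. This follows from independence if $i\ne j$, and from cancellation if $i=j$. Together with $g_0V_{m,s}\le V_{m,t}$, it proves (11).

*Part (b).* Let $(W_i,f_i)$ be i.i.d., with $W_i>0$ and $f_i$ in an interval of length $c$. Then
$$\Big\|\frac{\sum_iW_if_i}{\sum_iW_i}-\frac{\mathbb E[Wf]}{\mathbb EW}\Big\|_2\le\frac{2c}{\sqrt N}\,\frac{\|W\|_2}{\mathbb EW}.\tag{12}$$
To see this standard bound, normalise so that $\mathbb EW=1$ and $\mathbb E[Wf]=0$, which gives $|f|\le c$. The sample ratio $\hat f$ equals $N^{-1}\sum_iW_if_i+\hat f\,(1-N^{-1}\sum_iW_i)$. Each of these two terms has norm at most $c\|W\|_2/\sqrt N$.

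Let $E_s=\mathcal G_s^N(H_s^\varphi)/\mathcal G_s^N(H_s^1)$, so that $E_0=\pi_t(\varphi)$ and $E_t=\pi_t^N(\varphi)$. Given $\mathcal F_{s-1}$, the difference $E_s-E_{s-1}$ has the form in (12), with $f=\pi_t(\varphi\mid x_{1:k_s})$. By Lemma 2(ii), the oscillations of these functions sum to at most $(1+\Theta)\operatorname{osc}\varphi$. So (11) gives
$$\|E_t-E_0\|_2\le2e^{1/6}\cdot1.3\,\frac{\operatorname{osc}\varphi}{\sqrt N}\le\sqrt{10/N}\,\operatorname{osc}\varphi .$$

*Part (c).* Let $X_s=\mathcal G_s^N(H_s^1)$, so that $X_0=Z_t$ and $X_t=\hat Z_t$. Conditional independence gives
$$\mathbb E[X_s^2\mid\mathcal F_{s-1}]=X_{s-1}^2\big(1+(\varrho_s-1)/N\big).$$
The variable $X_{s-1}$ is $\mathcal F_{s-1}^-$-measurable. By (11), $\mathbb EX_s^2\le(1+\varepsilon/N)\,\mathbb EX_{s-1}^2$. Iterate and use $\mathbb E\hat Z_t=Z_t$. ∎

### A.3 Proof of Proposition 1

Identity (2) is due to Andrieu et al. (2010), and we recall the argument. Fix the indices $j_{1:n}$ of the returned lineage. The law of the run contains the factors $r_d(dc_d^{j_d})\,G_d^{j_d}/\sum_jG_d^j$. Multiplication by $\tau$ turns their product into $M^{-n}\Gamma(d\xi)$. The remaining factors are the law of the conditional run, up to relabelling. Summing over the $M^n$ index sequences gives (2).

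The moment bounds are related to those of Cérou et al. (2011) and Andrieu et al. (2018). We also need an inverse moment, so we give a direct proof. Put
$$R_d(c_{1:d})=G_d(c_{1:d})\int\prod_{e>d}G_e(c_{1:e})\,r_e(dc_e).$$
Any potential in $G_d\cdots G_n$ that depends on $c_{1:d}$ contains a site of column $d$ or, on a ring, of column $1$. Hence $\sup R_d\le B\inf R_d$ with $B=e^{2\kappa L}$.

Let bars denote averages over the $M$ particles. Set $S_0=V$ and $S_d=\bar R_d\prod_{e<d}\bar G_e$, so that $S_n=\tau$. Given the past, the mean of $R_d$ for an unforced particle is $\bar R_{d-1}/\bar G_{d-1}$, or $V$ if $d=1$. Let $Y_j$ be $R_d^j$ divided by this mean. Then $S_d/S_{d-1}=\bar Y$, and all $Y_j$ lie in $[y,By]$ for some $y\le1$ determined by the past.

In the forward run the $Y_j$ are conditionally i.i.d., with mean one and variance at most $By$. Thus, given the past,
$$\mathbb E[1/\bar Y]=1+\mathbb E[(\bar Y-1)^2/\bar Y]\le1+B/M .$$
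In the conditional run one $Y_j$ is a known number in $(0,B]$. So the conditional mean of $\bar Y$ lies in $[1-1/M,\,1+B/M]$.

Multiplying over $d$, and using $1-1/M\ge e^{-1/(M-1)}$, gives the stated accuracy. Each particle uses $O(L)$ draws and evaluations per column. ∎

### A.4 Proof of Proposition 2

**Lemma 3 (Averaging).** For $K\ge3$, an $\alpha$-accurate sampler yields a $3e^{3\alpha}/K$-accurate sampler whose routines make $K$ calls to it.

*Proof.* The forward routine makes $K$ independent runs. It returns their mean weight and one of their samples, chosen in proportion to its weight. The conditional routine averages one conditional weight and $K-1$ forward weights. By symmetry, (2) is inherited. The mean of the new $\tau^*/V$ lies in $[1-1/K,\,1+e^\alpha/K]$.

For the inverse moment, let $Y_j=\tau_j/V$ and $X=K^{-1}\sum_{j\ge2}Y_j$. By symmetry, $\mathbb E[1/\bar Y]-1=\mathbb E[(1-Y_1)/\bar Y]$. Subtracting $\mathbb E[(1-Y_1)/(X+1/K)]=0$ gives
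$$\mathbb E[1/\bar Y]-1=\mathbb E\,\frac{(1-Y_1)^2}{K\bar Y(X+1/K)}\le\frac{\operatorname{Var}(Y_1)\,\mathbb E[X^{-2}]}K .$$
By (6), $\operatorname{Var}(Y_1)\le e^\alpha$. The arithmetic-geometric mean inequality and Jensen's inequality give
$$\mathbb E[X^{-2}]\le\Big(\frac K{K-1}\Big)^2\prod_{j\ge2}\mathbb E\big[Y_j^{-2/(K-1)}\big]\le\tfrac94e^{2\alpha}.\qquad∎$$

**Lemma 4 (Sweeping).** Consider a layered MRF with $T$ layers, and let $L\ge3$ and $\delta\ge ne^{2\kappa}\iota_{L-1}$. Suppose its windows of at most $L$ layers have $\alpha$-accurate samplers. Then $\gamma_T$ has a $T(2\alpha+\delta)$-accurate sampler whose routines make at most $2T$ calls to them.

*Proof.* Write $m=m_s$ at step $s$.

- The forward routine runs through $s=1,\dots,T$. It draws a conditional weight $B_s$ for the current block on $(m,s-1]$. It then replaces that block by a forward sample on $(m,s]$, with weight $A_s$.
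- The conditional routine starts from $x_{1:T}$ and runs through $s=T,\dots,1$. It draws a conditional weight $A_s$ for the current block on $(m,s]$. It then replaces that block by a forward sample on $(m,s-1]$, with weight $B_s$.

Both return the weight $\prod_sA_s/B_s$, and the forward routine also returns its final path.

Applying (2) to each of the two windows gives
$$\frac AB\,\Gamma_{m,s-1}(d\xi)\,P^*(\xi,dB)\,P(d\xi',dA)=\Gamma_{m,s}(d\xi')\,P^*(\xi',dA)\,P(d\xi,dB).$$
Multiply by $\gamma_m(dx_{1:m})$. The left side is then $\gamma_{s-1}$ followed by a forward step and weighted by $A/B$. The right side is $\gamma_s$ followed by a step of the conditional routine. Using this for $s=1,\dots,T$ in turn proves (2) for $\gamma_T$.

The ratio $V_{m,s}/V_{m,s-1}$ has mean $Z_s/Z_{s-1}$ under $\pi_{s-1}$. It is constant if $m=0$. Otherwise, by Lemma 2(i), it lies within a factor $e^\delta$ of that mean.

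In either routine, $A_s$ and $B_s$ are independent given the preceding steps. In the forward routine, the conditional mean of $B_s/A_s$ is therefore at most $e^{2\alpha+\delta}Z_{s-1}/Z_s$. In the conditional routine, the conditional mean of $A_s/B_s$ lies in $[e^{-\alpha-\delta},e^{2\alpha+\delta}]\,Z_s/Z_{s-1}$. These bounds are deterministic, so they multiply over $s$. ∎

*Proof of Proposition 2.* Put $p=D+1$. One draw from $\prod_v\mu_v$, weighted by the product of the potentials, is a $\kappa|\Lambda|$-accurate sampler. By Lemma 3, boxes of bounded size thus have 1-accurate samplers of bounded cost. Let $\mathcal C(R)$ be the largest cost of our 1-accurate sampler over box models with all sides at most $R$.

Take a box with sides $n_1,\dots,n_p$ and volume $u$, and let $\beta=3^{-p}/u$. By Assumption 2 there is a lag $L_u=\lceil c_1\log(2u)\rceil\ge3$ for which Lemma 4 applies with $\delta=\beta$, to every box model on a sub-box and along every axis.

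Say that such a model has *type $j$* if its sides in directions $j+1,\dots,p$ are at most $L_u$. We construct samplers of accuracy $\alpha_j=3^jn_1\cdots n_j\beta$ for type $j$.

- For type $0$, average $O(u)$ runs of a 1-accurate sampler.
- For type $j\ge1$, sweep along axis $j$. The windows have type $j-1$, and $n_j(2\alpha_{j-1}+\beta)\le\alpha_j$.

The whole box has type $p$, and $\alpha_p=1$. Each of its routines makes at most $2^pu$ calls of type $0$. Its cost is therefore at most
$$c_2\,u^2\,\mathcal C(L_u).\tag{13}$$

Choose $R_0$ so that $L_{R^p}<R$ and $c_2L_{R^p}^{2p+1}\le R$ for all $R>R_0$. Use the direct sampler when all sides are at most $R_0$, and the construction above otherwise. Induction on $R$ in (13) gives $\mathcal C(R)\le\mathcal C(R_0)R^{2p+1}$.

Substituting this into (13) gives a 1-accurate sampler of cost $O(u^2\log^{2p+1}(2u))$. A final use of Lemma 3, with $K=O(1/\alpha)$, completes the proof. ∎

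### A.5 Proof of Proposition 3

Let each site carry a pair $(\sigma,\chi)\in\{\pm1\}^2$, with $\mu_v$ uniform. Use the potentials $1+q\sigma_{s-1,d}\sigma_{s,d}$ and, in the last layer, $1+\sigma_{T,d}/2$. Then $Z_s=1$ for all $s$. Assumption 2 follows from Proposition 4(a) with $b_1=0$.

(a) Take $\varphi_1=\chi_{T,1}$. All conditional expectations in the sum in (1) vanish, so $\Sigma_T^{\rm FA}(\varphi_1)=1$.

In Theorem 1 of NLS, the term $s=T-1$ of the variance is $\mathbb E[\tau^2(\sum_jp_j\chi^j)^2]$, with $x_{1:T-1}\sim\pi_{T-1}$. Here $\chi^1,\dots,\chi^M$ are the inner draws of $\chi_{T,1}$, and $p_j$ is the probability that the output uses draw $j$. The $\chi^j$ are independent fair signs, independent of $(\tau,p_1,\dots,p_M)$. So the term equals $\mathbb E[\tau^2\sum_jp_j^2]\ge\mathbb E[\tau^2]/M$. Finally,
$$\mathbb E[\tau\mid x_{1:T-1}]=\prod_d(1+q\sigma_{T-1,d}/2),$$
and Jensen's inequality gives $\mathbb E[\tau^2]\ge(1+q^2/4)^n$.

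(b) Take $\varphi_2=\sigma_{T,1}$ and $k=T-L$. Then $\pi_T(\varphi_2)=1/2$, and
$$\frac{d\pi_T}{d\pi_{T-1}}(x_{1:k})=\prod_d\big(1+\tfrac12q^L\sigma_{k,d}\big),\qquad\big(1+\tfrac12q^L\sigma_{k,1}\big)\,\pi_T(\bar\varphi_2\mid x_{1:k})=\tfrac34q^L\sigma_{k,1}.$$
Under $\pi_{T-1}$ the $\sigma_{k,d}$ are independent fair signs. So term $k$ of (1) equals the stated bound.

(c) Let $u=nT$. Give every site the potential $1+x_v$ and the law $\mu_v=\mathrm{Bernoulli}(p)$, so that $Z_T=(1+p)^u$. Compare $p=\frac12$ with $p=\frac12+12\sqrt\eta/u$.

The two values of $Z_T$ have ratio at least $1+8\sqrt\eta$. Hence the two intervals $[1-2\sqrt\eta,\,1+2\sqrt\eta]\,Z_T$ are disjoint. The estimate falls in the correct interval with probability at least $3/4$. The two laws of the $Q$ draws thus have total variation distance at least $1/2$, and by Pinsker's inequality their relative entropy is at least $1/2$. Each draw contributes at most $4(12\sqrt\eta/u)^2=576\eta/u^2$, which gives the claim. ∎

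### A.6 Proof of Proposition 4

(a) Both hypotheses pass to box models. We use a random-cluster coupling of the kind in Newman (1994).

Normalise $\sup\psi_F=1$ and put $p_F=1-e^{-b_F}$. Write $\psi_F=(1-p_F)+(\psi_F-1+p_F)$, and attach to $F$ a mark, *closed* or *open*, that selects the first or second summand. Given all other variables, $F$ is open with probability at most $p_F$.

Consider the two conditional laws in the definition of $\iota_\ell$, and let $E$ initially be layer $s$. While some unexamined $F$ meets $E$, draw a fresh uniform variable. Use it to reveal the mark of $F$ in both systems, according to their conditional probabilities given the marks revealed so far. If it exceeds $p_F$, both marks are closed. Otherwise add the sites of $F$ to $E$.

When this stops, every $F$ that meets both $E$ and its complement is closed in both systems. The variables outside $E$ then have the same conditional law in both. The set $E$ is the cluster of layer $s$ in independent percolation with parameters $p_F$. So $\iota_\ell$ is at most the probability that this cluster reaches layer $s+\ell-1$.

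Under the first hypothesis, counting paths of $\ell-1$ distinct sets $F$ bounds this probability by $nc^{\ell-1}$. Under the second, we use the following known fact: bond percolation on $\mathbb Z^2$ whose horizontal and vertical parameters sum to less than one has exponentially decaying cluster radius (Grimmett, 1999, Section 11.9 and Chapter 5). A union bound over layer $s$ finishes the proof.

(b), (c) Let $r=s+\lfloor\ell/2\rfloor$. By the Markov property, the distance at layer $s+\ell-1$ is at most the distance at layer $r$. By monotone coupling, the latter is at most
$$\sum_{v\in\text{layer }r}\big(\langle x_v\rangle^+-\langle x_v\rangle^-\big),\tag{14}$$
where layer $s$ is set to all plus or all minus, and layer $s+\ell$ to $z$.

For (b), regard all fixed sites outside layer $s$ as external fields. Ding et al. (2023, Theorem 1.1) prove that, in a ferromagnetic Ising model on any finite graph, the difference between plus and minus boundary conditions at a site is largest when the external field is zero. By Griffiths' inequalities, the zero-field difference is at most the one at the centre of a cube in $\mathbb Z^{D+1}$ whose boundary is at distance $\lfloor\ell/2\rfloor$. For $J<\beta_c$ this decays exponentially in $\ell$ (Ding et al., 2023, Corollary 1.6). The argument applies to every box model and every axis.

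For (c), since $\ell<n$, the graph ball of radius $\lfloor\ell/2\rfloor$ around $v$ may be identified with a ball in $\mathbb Z^2$. Its interior lies strictly between layers $s$ and $s+\ell$. By monotonicity, each term of (14) is at most the difference between plus and minus conditions on the boundary of this ball, whatever $z$ is. For every $J>0$ and i.i.d. nondegenerate Gaussian fields, the expectation of that difference decays exponentially in the radius (Aizenman et al., 2020, Theorem 1.1; see also Ding and Xia, 2021). Summing over $v$ and $s$ gives the claim. ∎
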